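# Decentralized non-parametric learning with simultaneous error bounds and optimal dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a graph observe a Lipschitz function $m$ on $\mathbb R^p$ in sub-Gaussian noise, at inputs that may depend arbitrarily on the past. We give a learning algorithm that sends a constant number of short messages per link and time step, and whose error bounds hold for all agents, times and arguments at once. At every requested point, each agent comes within a factor $(1+\varepsilon)^2$ of a centralized benchmark based on all $n$ measurements made before the request. Simultaneity adds to the usual $\log(1/\delta)$ a penalty whose leading order is
$$\log n+p\log\Big(1+\frac{\log n}{p\varepsilon^2}\Big).$$
This penalty stays bounded as $p\to\infty$, and we prove a matching lower bound for all estimators.

## 1 Introduction

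Sensors that learn a common phenomenon often choose both their next measurement and their next question from the data already collected. An error bound for such a network should remain valid at data-dependent points, and it should benefit from the measurements of all agents.

Wachel, Kowalczyk and Rojas [1] studied this problem for a Lipschitz function of one variable. Their agents exchange Nadaraya–Watson estimates and use the one with the smallest error bound. Their main theorem concerns one agent, one time and one point, and each estimate uses the data of a single agent. The follow-up [2] pools multivariate data on a fixed grid, with a common bandwidth and noise level. It leaves unequal bandwidths, unequal noise levels and the communication schedule for future work. The basic lemma of both papers is also stated for data-dependent points, but it fails there (Example 1).

More is known for a central estimator with independent noise. At a fixed point, the natural benchmark comes from triangular weights [3, 4]; Anava and Levy [5] give a finite-sample version. Bounds valid at all points at once, such as [6, 7], pay the VC dimension of the windows times $\log n$, which is $p\log n$ for Euclidean balls. Their counting argument conditions on the inputs, so it does not apply to inputs that depend on past noise. For regular designs on an interval, the exact asymptotic constant is due to Korostelev [8] and Gaïffas [9].

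This paper strengthens Theorem 1 of [1], and its extension in [2], in the following ways.

- One event of probability $1-\delta$ covers all agents, times and points (Theorem 1). Measurements with unequal noise levels are pooled, the bandwidth is selected at each point, and the delay is explicit.
- The penalty $p\log n$ is replaced by the expression in the abstract. For constant $\varepsilon$ it is $O(\log n)$ in every dimension. To our knowledge this is new even for one agent with a fixed design.
- The penalty is optimal up to an absolute constant, jointly in $n$, $p$ and $\varepsilon$, over a polynomial range of these parameters (Theorem 2).
- Euclidean geometry is essential. In general metric spaces the best dimension-free factor is $3$ rather than $1$ (Proposition 1).

The proof uses Gaussian perturbation of a linear parameter, as in PAC-Bayesian margin bounds [10, 11], together with mixtures of supermartingales [12, 13] and nets built online [14]. The new step is a kernel for which this perturbation costs only a factor $1+\varepsilon$ in the regression error.

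Section 2 describes the model, and Section 3 gives the algorithm and the main theorem. Lower bounds and examples are in Section 4, conclusions in Section 5, and the proofs of the lemmas in the Appendix.

## 2 Problem formulation

The agents $\mathcal M=\{1,\dots,M\}$ are the nodes of a connected undirected graph $\mathcal G$. A message crosses one edge per time step. We fix a rooted breadth-first spanning tree, whose depth $D$ is at most the diameter of $\mathcal G$. At time $t\in\mathbb N$, agent $k$ observes an input $\xi_{k,t}\in\mathcal D\subset\mathbb R^p$ and
$$y_{k,t}=m(\xi_{k,t})+\eta_{k,t}.$$
We write $n=Mt$, $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard normal variable and $\Phi$ for its distribution function.

*Assumption* 1. For a known $L>0$, $|m(x)-m(x')|\le L\|x-x'\|$ on $\mathcal D$.

*Assumption* 2. The inputs form an arbitrary process in $\mathcal D$. The diameter of $\mathcal D$ is at most a known $\Delta\in(0,\infty]$.

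*Assumption* 3. Order the measurements by time, and by agent within a time step. There are known $\sigma_k>0$ such that, for all $\gamma\in\mathbb R$,
$$\mathbb E\{e^{\gamma\eta_{k,t}}\mid \xi_{k,t}\text{ and all earlier inputs and noises}\}\le e^{\gamma^2\sigma_k^2/2}.$$

Unbounded domains are allowed. In [1] the noise is conditioned only on the agent's own past. Pooling needs a joint condition, since otherwise all agents could hold copies of the same data. Remark 2 gives the result under the weaker condition.

For a nonempty set of agents $\mathcal C$, define
$$I_{\mathcal C,t}(x,h):=\frac{L^2}{2}\sum_{k\in\mathcal C}\sum_{i\le t}\frac{(h-\|x-\xi_{k,i}\|)_+^2}{\sigma_k^2}.\tag{1}$$
For $\Gamma>0$, let $r(x;\Gamma)$ be the solution $h$ of $I_{\mathcal M,t}(x,h)=\Gamma$. Our benchmark is $Lr(x;\Gamma)$. For a fixed design and a fixed point, the bound of [5] is $Lr(x;\log(2/\delta))$. Conversely, under Gaussian noise every estimator errs by at least $Lr(x;\Gamma)$ with probability at least $1-\Phi(\sqrt{2\Gamma})$ for some admissible $m$ (Lemma 4).

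## 3 Decentralized learning with simultaneous bounds

Given $t$, put $\ell=\lfloor\log_2t\rfloor+1$ and $\bar n=M2^\ell$, so that $n<\bar n\le2n$. The user chooses a deterministic tolerance $\varepsilon=\varepsilon_t\in(0,1]$ that depends on $t$ only through $\ell$. Set
$$s=\frac{\varepsilon}{7+\sqrt{\log\bar n}},\qquad h_0=\frac1L\Big(2^\ell\sum_{k\in\mathcal M}\sigma_k^{-2}\Big)^{-1/2},\qquad h_j=(1+\varepsilon)^jh_0 .$$
Let $\bar w$ denote $w$ clipped to $[0,1]$, and let $\phi(w)=1-\sqrt{1-\bar w}$. Then $\phi(1-v^2)=(1-v)_+$ is the triangular kernel. We use its smoothed version
$$K(v):=\mathbb E\{\phi(1-v^2+sZ)\}\,\mathbf 1\{v\le1+\varepsilon-7s\},\qquad v\ge0.\tag{2}$$
With $N(h)=\min\{\bar n,(1+2\Delta/h)^p\}$, define the threshold
$$\Lambda_t(h):=\log\frac{N(h)}\delta+\frac{p+2}2\log\Big(1+\frac{56^2}{(p+2)s^2}\Big)+2\log\frac{6(\ell+1)(1+\log_+(h/h_0))}{\varepsilon}.\tag{3}$$
Its middle term is at most $56^2/(2s^2)$ for every $p$.

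Let $\rho_{\mathcal C,t}(x)$ be the solution $h$ of $I_{\mathcal C,t}(x,h)=\Lambda_t(h)$. By Lemma 3 it is unique and exceeds $h_0$, and $I_{\mathcal C,t}(x,h)\ge\Lambda_t(h)$ exactly when $h\ge\rho_{\mathcal C,t}(x)$. The bandwidth $\hat h$ is the smallest $h_j$, $j\ge1$, satisfying this inequality. The estimate and its bound are
$$\hat\mu_{\mathcal C,t}(x):=\frac{\sum_{k\in\mathcal C}\sum_{i\le t}\sigma_k^{-2}K(\|x-\xi_{k,i}\|/\hat h)\,y_{k,i}}{\sum_{k\in\mathcal C}\sum_{i\le t}\sigma_k^{-2}K(\|x-\xi_{k,i}\|/\hat h)},\qquad\beta_{\mathcal C,t}(x):=(1+\varepsilon)L\hat h.\tag{4}$$

**Lemma 1.** *Suppose Assumptions 1–3 hold, and fix $\mathcal C$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\in\mathbb N$ and all $x\in\mathcal D$,*
$$|\hat\mu_{\mathcal C,t}(x)-m(x)|\le\beta_{\mathcal C,t}(x)\le(1+\varepsilon_t)^2L\rho_{\mathcal C,t}(x).$$

The proof is deferred to the Appendix.

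**Remark 1.** To compare with [1, 2], take any $h>0$ and put $\kappa=\sum_{k\in\mathcal C}\sum_{i\le t}\sigma_k^{-2}\mathbf 1\{\|x-\xi_{k,i}\|\le h\}$. Since $I_{\mathcal C,t}(x,\rho)\ge\frac12L^2\kappa(\rho-h)_+^2$, the radius $\rho=\rho_{\mathcal C,t}(x)$ satisfies
$$L\rho\le Lh+\sqrt{2\Lambda_t(\rho)/\kappa}.\tag{5}$$
So Lemma 1 gives a bias-plus-noise bound for the best $h$ at each point. Inequality (5) also holds with $r(x;\Gamma)$ and $\Gamma$ in place of $\rho$ and $\Lambda_t(\rho)$.

In the algorithms, $\delta$ in (3) is replaced by $\delta/2$ for $\mathcal C=\mathcal M$ and by $\delta/(2M)$ for $\mathcal C=\{k\}$. Learning proceeds in consecutive epochs. The number $Q$ of requests in an epoch, and their division among the agents, are prescribed functions of its starting time $\tau$. The requested points may depend on the data in any way.

**Algorithm 1: model learning** (the epoch starting at time $\tau$)

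1. The agents select $Q$ points of $\mathcal D$ and forward them to the root.
2. In a *sweep*, the root sends one probe $(z,\tau,j)$ down the tree for each unfinished request $z$, one probe per step. Using its data up to time $\tau$, each agent computes its part of (1), and of the numerator and denominator in (4), at bandwidth $h_j$. It adds the replies of its children and sends the three sums to its parent.
3. Over successive sweeps, the root finds for each $z$ the least $j$ with $I_{\mathcal M,\tau}(z,h_j)\ge\Lambda_\tau(h_j)$. It tries $j=1,2,4,\dots$ and then bisects.
4. The root broadcasts the tuples $(z,\tau,\hat\mu_{\mathcal M,\tau}(z),\beta_{\mathcal M,\tau}(z))$, and every agent stores them.

Let $\mathbb T_{k,t}$ be the set of tuples held by agent $k$ at time $t$.

**Algorithm 2: model exploiting** (agent $k$, time $t$, argument $x$)

1. Form the local candidate $(\hat\mu_{\{k\},t}(x),\beta_{\{k\},t}(x))$.
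2. For each $(z,\tau,\hat\mu,\beta)\in\mathbb T_{k,t}$, form the candidate $(\hat\mu,\beta+L\|x-z\|)$.
3. Return the candidate $(\hat m_{k,t}(x),B_{k,t}(x))$ with the smallest second entry.

The selection rule in Algorithm 2 is that of [1], and summing numerators and denominators across agents is as in [2].

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\in\mathcal M$, $t\in\mathbb N$ and $x\in\mathcal D$, and for any choice of requests,*
$$|\hat m_{k,t}(x)-m(x)|\le B_{k,t}(x)\le\min\Big\{(1+\varepsilon_t)^2L\rho_{\{k\},t}(x),\ \min_{(z,\tau,\cdot,\cdot)\in\mathbb T_{k,t}}\big[(1+\varepsilon_\tau)^2L\rho_{\mathcal M,\tau}(x)+9L\|x-z\|\big]\Big\}.\tag{6}$$
*In each step, each edge carries in each direction at most one point of $\mathcal D$ and three numbers. An epoch with requests $z_1,\dots,z_Q$ lasts at most*
$$(2\lceil\log_2j^*\rceil+3)(Q+2D)\ \text{ steps},\qquad j^*=\frac2{\varepsilon_\tau}\Big(1+\log\max_i\frac{\rho_{\mathcal M,\tau}(z_i)}{h_0}\Big).\tag{7}$$

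*Proof.* Apply Lemma 1 to $\mathcal M$ and to each singleton. The failure probabilities add up to at most $\delta$. On the remaining event, every local candidate is valid, and so is every stored tuple, however its point and time were selected. By Assumption 1, a stored tuple satisfies $|\hat\mu-m(x)|\le\beta+L\|x-z\|$. This proves the first inequality in (6).

By Lemmas 1 and 3, a stored tuple also satisfies $\beta\le(1+\varepsilon_\tau)^2L(\rho_{\mathcal M,\tau}(x)+2\|x-z\|)$. Since $2(1+\varepsilon_\tau)^2+1\le9$, the second inequality follows.

With one item per edge and step, $Q$ items can be collected at the root, or broadcast from it, in $Q+D$ steps by pipelining [15]. In a sweep, each reply reaches the root within $2D$ steps of its probe, and consecutive replies cross each edge in consecutive steps. A sweep therefore takes at most $Q+2D$ steps. The index sought is at most $j^*$, because $\log(1+\varepsilon)\ge\varepsilon/2$. Doubling and bisection find it, and probe it, within $2\lceil\log_2j^*\rceil+1$ sweeps. Adding the collection and the broadcast gives (7). ∎

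**Remark 2.** Lemma 1 for $\mathcal C=\{k\}$ needs only the noise condition of [1]. Under that condition, replace steps 2–3 of Algorithm 1 by one sweep in which each agent forwards the single-agent tuple with the smallest bound in its subtree. The same proof gives (6) with $\min_l\rho_{\{l\},\tau}(x)$ in place of $\rho_{\mathcal M,\tau}(x)$.

**Remark 3.** Outputs in $\mathbb R^d$, as in [2], are covered when the noise is sub-Gaussian in every direction. For constant $\varepsilon$, apply Lemma 1 to $\langle e,m\rangle$ for each $e$ in an $\varepsilon/2$-net of the unit sphere. The weights in (4) are the same for all $e$. This adds $d\log(5/\varepsilon)$ to (3) and multiplies the bound by at most $1+\varepsilon$.

## 4 Optimality and examples

We first show that the bound of [1] does not extend to data-dependent points. The construction is the familiar bisection adversary for thresholds [16].

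**Example 1.** Take $M=p=L=1$, $m\equiv0$, independent uniform signs $\eta_i$ as noise, and the box kernel with $h=1/4$. Fix $t$ and put $b_i=h\sum_{j<i}2^{-j-1}\eta_j$. Let $\xi_i=b_i$ for $i<t$, and let $x=\xi_t=b_t-h$.

For $i<t$, the difference $b_t-b_i$ has the sign of $\eta_i$ and modulus below $h$. Hence $|x-\xi_i|\le h$ exactly when $\eta_i=1$. The number $\kappa$ of inputs in the window is $1+\mathrm{Bin}(t-1,\frac12)$, and the Nadaraya–Watson estimate is at least $1-2/\kappa$. So the error tends to $1$ in probability, while the bound of [1, Lemma 1 and Theorem 1] and [2, Lemma 1] tends to $1/4$. The two lemmas are unaffected when $x$ is deterministic.

We now determine the price of validity at all points. Let the noises be independent $\mathcal N(0,\sigma^2)$ variables, and let $\mathcal D$ be the ball of radius $n^2\sigma/L$ about the origin of $\mathbb R^p$. Call $\Gamma$ *attainable* if, for every deterministic choice of the $n$ inputs, some estimator with access to all the data satisfies
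$$\mathbb P\big\{|\hat m(x)-m(x)|\le(1+\varepsilon)^2Lr(x;\Gamma)\ \text{ for all }x\in\mathcal D\big\}\ge\tfrac34\tag{8}$$
for every $L$-Lipschitz $m$.

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $1/n\le\varepsilon\le1$ and $\min\{p,\varepsilon^{-2}\}\le n^{1/3}$, and put*
$$\Gamma_0=\log n+p\log\Big(1+\frac{\log n}{p\varepsilon^2}\Big).$$
*Then $C\Gamma_0$ is attained by (4), even for arbitrary inputs and noise as in Assumptions 2–3, whereas $c\Gamma_0$ is not attainable.*

*Proof.* Put $u=\log n/(p\varepsilon^2)$ and $G=p\log(1+u)$. Since $\log(1+u)\le\min\{3\log n,u\}$,
$$G\le\min\{3p,\varepsilon^{-2}\}\log n.\tag{9}$$

*Upper bound.* Take $\delta=1/4$ and $h=r(x;C\Gamma_0)$. For large $n$, (9) gives $\Gamma_0\le n$, so $h\le(2n^2+\sqrt{2C})\sigma/L\le3n^2\sigma/L$. Also $h_0\ge\sigma/(L\sqrt{2n})$. The first and third terms of (3) are therefore $O(\log n)$. The second is at most $\frac{3p}2\log(1+C'u)\le\frac32C'G$ for an absolute $C'\ge1$. For large $C$ we obtain $\Lambda_t(h)\le C\Gamma_0=I_{\mathcal M,t}(x,h)$. Thus $\rho_{\mathcal M,t}(x)\le h$, and Lemma 1 gives (8).

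*Lower bound.* Put $c_1=160^{-2}$ and $c=2^{-16}c_1$, and suppose that $\Gamma=c\Gamma_0$ is attainable.

Assume first that $c_1G<4\log n$, so that $32\Gamma<\log n$. Place the inputs on a segment centered at the origin, with spacing $2r_0$, where $r_0=\sigma\sqrt{\log n}/L$. At each input, the bound in (8) is at most $4\sigma\sqrt{2\Gamma}<Lr_0$. By Lemma 4, the probability in (8) is at most $\Phi(\sqrt{\log n})^n$ for some $m$. This tends to $0$, a contradiction.

Assume now that $c_1G\ge4\log n$, and set
$$b=\lfloor c_1G/\log n\rfloor,\qquad q=\lfloor p/b\rfloor,\qquad J=\lfloor n^{2/3}\rfloor,\qquad\gamma=80\varepsilon\sqrt b .$$
By (9), $4\le b\le\min\{n^{1/3},p/4\}$. Hence $bJ\le n$ and $q-1\ge p/(2b)$. Moreover,
$$(2\gamma)^2\le\frac{\log(1+u)}{u}\le(1+u)^{-1/2}.$$
By comparing volumes, a maximal $\sqrt{2\gamma}$-separated subset of the unit ball of $\mathbb R^{q-1}$ has at least
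$$(2\gamma)^{-(q-1)/2}\ge(1+u)^{p/(16b)}=e^{G/(16b)}\ge n$$
points. Lifting them to a hemisphere gives $J$ unit vectors in $\mathbb R^q$ with pairwise inner products at most $1-\gamma$. Put a copy $e_{l,1},\dots,e_{l,J}$ of these vectors in each of $b$ orthogonal subspaces of $\mathbb R^p$, indexed by $l$.

Define $h$ and $R$ by $8\varepsilon Lh=\frac\sigma2\sqrt{\log n}$ and $h^2=2R^2(1-b^{-1/2})$, so that $R^2\le h^2\le2R^2$. The inputs are the $bJ$ points $Re_{l,j}$, with the remaining ones at a point of norm $10h$. For $S\in\{1,\dots,J\}^b$ let
$$x_S=Rb^{-1/2}\sum_{l}e_{l,S_l}.$$
All these points lie in $\mathcal D$, and
$$\|x_S-Re_{l,j}\|^2=2R^2\big(1-b^{-1/2}\langle e_{l,j},e_{l,S_l}\rangle\big).$$
This equals $h^2$ if $j=S_l$. Otherwise it is at least $(1+80\varepsilon)h^2\ge(1+8\varepsilon)^2h^2$. The remaining inputs are at distance at least $9h$ from $x_S$.

Consider the $L$-Lipschitz functions
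$$m_0(z)=-L\,\mathrm{dist}(z,\text{inputs}),\qquad m_S(z)=L\big((1+8\varepsilon)h-\|z-x_S\|\big)_+ .$$
The first vanishes at every input. The second equals $\frac\sigma2\sqrt{\log n}$ at the $b$ inputs selected by $S$ and vanishes at the others. Let $P_0$ and $P_S$ be the corresponding laws of the data, and let $\bar P$ be the average of the $P_S$. The standard second-moment computation for Gaussian mixtures [17] gives
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\Big(1+\frac{n^{1/4}-1}J\Big)^b\le\exp(2n^{-1/12}).$$
So the total variation distance between $P_0$ and $\bar P$ tends to $0$.

On the other hand, $\Gamma_0\le2G\le4b\log n/c_1$, whence $2\Gamma/b\le2^{-13}\log n$. By (5), the bound in (8) at $x_S$ is at most
$$(1+3\varepsilon)Lh+4\sigma\sqrt{2\Gamma/b}<(1+4\varepsilon)Lh .$$
We have $m_0(x_S)=-Lh$ for every $S$, and $m_S(x_S)=(1+8\varepsilon)Lh$. Thus the event $\{\max_S\hat m(x_S)\ge4\varepsilon Lh\}$ has probability at most $1/4$ under $P_0$ and at least $3/4$ under $\bar P$. This is a contradiction for large $n$. ∎

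The proof uses finitely many arguments $x$. The lower bound therefore also applies to a single argument that may be any function of the inputs and noises.

The leading factor in (8) matters in high dimension. If the fraction of inputs in a ball of radius $h$ grows like $h^d$, a factor $3$ in the error corresponds to a factor $3^{d+2}$ in the sample size. Without Euclidean structure this loss can be unavoidable.

**Proposition 1.** *(i) Let $\mathcal D$ be any separable metric space. Define $\rho$ using its metric, with $N(h)=\bar n$ and without the middle term of (3). Under Assumptions 1–3, some estimator has error at most $3(1+\varepsilon_t)L\rho_{\mathcal M,t}(x)$ for all $t$ and $x$, with probability at least $1-\delta$.*

*(ii) Let $\mathcal D=\mathbb R^n$ with the maximum norm, $L=\sigma_k=1$, $\lambda<3$ and $\Gamma=o(n^{1/3})$. For large $n$ there are deterministic inputs for which no estimator has error at most $\lambda r(x;\Gamma)$ for all $x$, with probability at least $3/4$, under every admissible $m$ and noise law.*

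*Proof.* (i) Number the measurements in the order of Assumption 3. For each $\ell$, $j$ and $i_0\le\bar n$, the weights
$$g_i=L\big(2h_j-\mathrm{dist}(\xi_{i_0},\xi_i)\big)_+\mathbf 1\{i\ge i_0\}$$
are determined before $\eta_i$ is drawn. Apply Ville's inequality to $\exp\sum_i\sigma_i^{-2}(\pm g_i\eta_i-g_i^2/2)$, with the union bound from Step 2 of the proof of Lemma 1. With probability at least $1-\delta$, for all these choices and all corresponding times,
$$\Big|\sum_i\sigma_i^{-2}g_i\eta_i\Big|\le\tfrac12\sum_i\sigma_i^{-2}g_i^2+\Lambda_t(h_j).$$
Given $x$, take $h_j=\hat h$ and let $i_0$ index the first input within $\hat h$ of $x$. Then $g_i\ge L(\hat h-\mathrm{dist}(x,\xi_i))_+$, so the right side is at most $\sum_i\sigma_i^{-2}g_i^2$. Also $|m(\xi_i)-m(x)|\le3L\hat h-g_i$ whenever $g_i>0$. The average of the outputs with weights $\sigma_i^{-2}g_i$ therefore has error at most $3L\hat h$.

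(ii) Let $\xi_i$ be half the $i$th basis vector. Let $x_S$ have coordinates $\frac14$ on $S$ and $-\frac14$ elsewhere. Its distance to $\xi_i$ is $\frac14$ for $i\in S$ and $\frac34$ otherwise. The $1$-Lipschitz function
$$m_T(z)=\min_i\big\{\tfrac12\mathbf 1\{i\in T\}+\|z-\xi_i\|_\infty\big\}$$
satisfies $m_T(\xi_i)=\frac12\mathbf 1\{i\in T\}$, and $m_T(x_S)=\frac34$ for $S\subset T$.

Include each index in $T$ independently with probability $n^{-2/3}$. For $\omega=\pm1$, let $m=\omega m_T$, and draw independent outputs $y_i\in\{-1,1\}$ with means $m(\xi_i)$. Hoeffding's lemma gives Assumption 3. Averaged over $T$, the outputs are i.i.d. with mean $\omega n^{-2/3}/2$. Their two joint laws are thus at total variation distance $o(1)$.

Put $Y=\{i:y_i=1\}$ and $b=\lfloor n^{1/3}/8\rfloor$. With probability $1-o(1)$ we have $|T\cap Y|\ge b$; in that case let $S$ be a uniform $b$-subset of $T\cap Y$. Otherwise draw it from $Y$, or from all indices if $|Y|<b$. By symmetry, the law of $S$ given the outputs does not depend on $\omega$. Hence the sign of $\hat m(x_S)$ equals a uniformly random $\omega$ with probability at most $\frac12+o(1)$.

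But $\lambda r(x_S;\Gamma)\le\lambda(\frac14+\sqrt{2\Gamma/b})<\frac34$ for large $n$. The claimed guarantee would make that probability at least $\frac34-o(1)$. ∎

Finally we return to the scalar setting of [1], where the distance to the nearest request becomes negligible at every point.

**Corollary 1.** *Let $\mathcal D=[0,1]$, $\Delta=1$ and $\varepsilon_t=1/\ell$. In the epoch starting at $\tau$, request the midpoints of $\lceil\sqrt\tau\rceil$ equal subintervals. Fix $\mathcal G$, $L$, $\delta$ and the $\sigma_k$. For every input sequence there is $\tau=t-O(\sqrt t\log\log t)$ such that, uniformly in $k$ and $x$,*
$$B_{k,t}(x)\le(1+o(1))L\rho_{\mathcal M,\tau}(x).$$
*Suppose also that $\sum_k\sum_{i\le t}\sigma_k^{-2}\mathbf 1\{\xi_{k,i}\in U\}=t\int_UF+O(t^{2/3})$ uniformly over intervals $U\subset[0,1]$, with $F$ continuous and positive. Then, uniformly on each closed interval $A\subset(0,1)$ of positive length,*
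$$B_{k,t}(x)\le(1+o(1))\Big(\frac{L\log t}{tF(x)}\Big)^{1/3}.\tag{10}$$
*For deterministic inputs and independent $\mathcal N(0,\sigma_k^2)$ noise, no estimator has a simultaneous bound on $A$ with a smaller constant.*

*Proof.* Since $I_{\mathcal M,\tau}(x,h)\ge\frac12L^2\tau(h-1)_+^2\sum_k\sigma_k^{-2}$, the radii $\rho_{\mathcal M,\tau}$ are uniformly bounded. By (7), an epoch lasts $O(\sqrt\tau\log\log\tau)$ steps. So the last completed epoch starts at a time $\tau$ as stated. By Lemma 3, $\rho_{\mathcal M,\tau}\ge2h_0\sqrt{\log(\ell+1)}$, and $h_0\asymp\tau^{-1/2}$. The distance to the nearest request is therefore $o(\rho_{\mathcal M,\tau}(x))$, and (6) gives the first claim.

For a constant $\lambda>0$, put $h=\lambda(\log t/(L^2tF(x)))^{1/3}$. Uniformly on $A$,
$$I_{\mathcal M,t}(x,h)=L^2\int_0^h(h-v)\big[2vtF(x)(1+o(1))+O(t^{2/3})\big]dv=\Big(\frac{\lambda^3}3+o(1)\Big)\log t,$$
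while $\Lambda_t(h)=(\frac13+o(1))\log t$. Letting $\lambda\downarrow1$ proves (10).

For $\lambda<1$, the interval $A$ contains order $(t/\log t)^{1/3}$ disjoint balls of these radii. Each factor in Lemma 4 is at most $1-t^{-\lambda^3/3-o(1)}$, so their product tends to $0$. ∎

Every agent thus attains the centralized constant of [8, 9], now with adaptive inputs and coverage at all finite times. For uniform inputs and equal noise levels, the bound of [1] with the box kernel and the best bandwidth is asymptotic to $(9L\sigma^2\log t/(2t))^{1/3}$. This exceeds (10) by the factor $(9M/2)^{1/3}$. The pooled pointwise bound of [2] exceeds (10) by the factor $(9/2)^{1/3}$.

## 5 Conclusions

A smoothed triangular kernel gives error bounds that remain valid for adaptive inputs and data-dependent requests. The estimate is built from sums over agents, so a network can compute it with short messages. Theorem 2 identifies the price of simultaneity up to a constant.

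The protocol needs a fixed spanning tree and known $L$ and $\sigma_k$. In high dimension, the pooled accuracy is delivered at and near the requested points, which need not cover the domain. The constants in (3) are not optimized, so at one fixed point and for small samples the bound of [1] may be numerically smaller.

## Appendix

*Proof (of Lemma 1).* The second inequality holds because $\hat h\le(1+\varepsilon)\rho_{\mathcal C,t}(x)$. For the first, number the measurements of $\mathcal C$ in the order of Assumption 3, as $(\xi_i,y_i,\eta_i,\sigma_i)$. Let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_{i+1}$ and $\eta_1,\dots,\eta_i$. By the tower property, $\eta_i$ is $\sigma_i$-sub-Gaussian given $\mathcal F_{i-1}$.

*Step 1: predictable weights.* Fix $\ell,j\ge1$ and put $h=h_j$. Scan $\xi_1,\dots,\xi_{\bar n}$, and call an input an *anchor* if it is farther than $h$ from all earlier anchors. By comparing volumes, there are at most $N(h)$ anchors.

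Fix an integer $\nu\le N(h)$. Let $a=\xi_{i_\nu}$ be the $\nu$th anchor, with $i_\nu=\infty$ if it does not exist, and put $u_i=(\xi_i-a)/h$. For $\|u\|\le5$, define the unit vector
$$\Psi(u)=\frac1{\sqrt{26}}\Big(u,\ 1,\ \sqrt{25-\|u\|^2}\Big)\in\mathbb R^{p+2}.$$
For $\theta\in\mathbb R^{p+2}$ let
$$g_i(\theta)=\phi\big(1-\|u_i\|^2+\langle\theta,\Psi(u_i)\rangle\big)\quad\text{if }i\ge i_\nu\text{ and }\|u_i\|\le5,$$
and let $g_i(\theta)=0$ otherwise. Each $g_i(\theta)$ lies in $[0,1]$ and is $\mathcal F_{i-1}$-measurable.

*Step 2: the good event.* For $\omega=\pm1$ and $T\le\bar n$, put
$$X_i(\theta)=\frac{\omega Lh\,g_i(\theta)\eta_i-\frac12L^2h^2g_i(\theta)^2}{\sigma_i^2},\qquad W_T(\theta)=\prod_{i\le T}\Big[\frac1{\bar n}+\Big(1-\frac1{\bar n}\Big)e^{X_i(\theta)}\Big].$$
Each factor has conditional mean at most $1$. Let $\Pi$ be the centered Gaussian law on $\mathbb R^{p+2}$ with covariance $(s^2+56^2/(p+2))\,\mathrm{Id}$. Then $\int W_T\,d\Pi$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\alpha$ with probability at most $\alpha$. Take
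$$\alpha=\frac{\delta}{N(h)(\ell+1)^2(j+1)^2}.$$
The sum over $\ell,j,\nu,\omega$ is at most $2(\pi^2/6-1)^2\delta<\delta$. From now on we work on the event where none of these levels is exceeded.

For $\|\theta_0\|\le56$, the law $P=\mathcal N(\theta_0,s^2\mathrm{Id})$ satisfies
$$\mathrm{KL}(P\|\Pi)\le\frac{p+2}2\log\Big(1+\frac{56^2}{(p+2)s^2}\Big).$$
Jensen's inequality gives $\int\log W_T\,dP\le\log\int W_T\,d\Pi+\mathrm{KL}(P\|\Pi)$. Also $j+1\le\frac2\varepsilon(1+\log(h/h_0))$ and $2e\le6$. Hence, for all times $t$ with the given $\ell$, all $T\le\bar n$ and all such $\theta_0$,
$$\int\log W_T\,dP\le\Lambda_t(h)-2.\tag{11}$$

*Step 3: choosing the parameters.* Take any $t$ and $x$, and let $h=\hat h$, $T=|\mathcal C|t$ and $v_i=\|x-\xi_i\|/h$. Call an index $i\le T$ *near* if
$$v_i\le1+\varepsilon-7s=1+s\sqrt{\log\bar n},$$
and *far* otherwise. Near indices exist because $I_{\mathcal C,t}(x,h)>0$, and they have $K(v_i)>0$.

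The first near input is within $2h$ of $x$. It is also within $h$ of an anchor $a$ that appears no later than it does. Use this anchor, and put $e=(x-a)/h$. Then $\|e\|\le3$, and every near $i$ has $i\ge i_\nu$ and $\|u_i\|\le5$.

Choose $\theta_0=\sqrt{26}\,(2e,-\|e\|^2,0)$. Then $\|\theta_0\|^2\le26\cdot117<56^2$. Whenever $\|u_i\|\le5$,
$$1-\|u_i\|^2+\langle\theta_0,\Psi(u_i)\rangle=1-\|u_i-e\|^2=1-v_i^2.$$
So for near $i$, the law of $g_i(\theta)$ under $P$ is that of $V_i=\phi(1-v_i^2+sZ)$, and $\mathbb EV_i=K(v_i)$. Here and below, expectations of $V_i$ are over $Z$ only. For far $i$,
$$P\{g_i(\theta)>0\}\le\mathbb P\{Z>2\sqrt{\log\bar n}\}\le\bar n^{-2}.$$

For near $i$, the $i$th factor of $W_T$ is at least $(1-1/\bar n)e^{X_i}$. For far $i$, it equals $1$ when $g_i=0$ and is always at least $1/\bar n$. Therefore
$$\int\log W_T\,dP\ge\sum_{i\text{ near}}\int X_i\,dP+\bar n\log\Big(1-\frac1{\bar n}\Big)-\frac{\log\bar n}{\bar n}.$$
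As $\bar n\ge2$, the last two terms add up to at least $-\log4-\exp(-1)>-2$. Using (11) for both signs,
$$Lh\Big|\sum_{i\text{ near}}\sigma_i^{-2}K(v_i)\eta_i\Big|\le\frac{L^2h^2}2\sum_{i\text{ near}}\sigma_i^{-2}\,\mathbb EV_i^2+\Lambda_t(h).\tag{12}$$

*Step 4: adding the bias.* Assumption 1 gives $|m(\xi_i)-m(x)|\le Lhv_i$. By (12) and Lemma 2, with sums over near indices,
$$\begin{aligned}Lh\Big|\sum\sigma_i^{-2}K(v_i)(y_i-m(x))\Big|&\le L^2h^2\sum\sigma_i^{-2}\big[v_i\,\mathbb EV_i+\tfrac12\mathbb EV_i^2\big]+\Lambda_t(h)\\&\le(1+\varepsilon)L^2h^2\sum\sigma_i^{-2}K(v_i)-I_{\mathcal C,t}(x,h)+\Lambda_t(h).\end{aligned}$$
By the choice of $\hat h$, $I_{\mathcal C,t}(x,h)\ge\Lambda_t(h)$. Dividing by $Lh\sum\sigma_i^{-2}K(v_i)$ gives $|\hat\mu_{\mathcal C,t}(x)-m(x)|\le(1+\varepsilon)Lh$. ∎

It remains to prove the three auxiliary facts used above.

**Lemma 2.** *Let $0\le v\le1+\varepsilon-7s$ and $V=\phi(1-v^2+sZ)$. Then*
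$$v\,\mathbb EV+\tfrac12\mathbb EV^2\le(1+\varepsilon)\mathbb EV-\tfrac12(1-v)_+^2 .$$

*Proof.* Put $w=1-v^2$ and $g=\phi(w)=(1-v)_+$. We claim that
$$\mathbb E(V-g)^2\le14s\,\mathbb EV.\tag{13}$$
The claim implies the lemma, because $g+7s\le1+\varepsilon-v$ and
$$\tfrac12\mathbb EV^2+\tfrac12g^2=g\,\mathbb EV+\tfrac12\mathbb E(V-g)^2\le(g+7s)\mathbb EV.$$

Suppose first that $w\ge0$. The identity $\bar u=2\phi(u)-\phi(u)^2$ gives $|V-g|(2-V-g)\le s|Z|$. Since $V,g\in[0,1]$,
$$|V-g|\le\min\{V+g,\,2-V-g\}\le(V+g)(2-V-g).$$
Consequently
$$(V-g)^2\le(V+g)s|Z|\le2gs|Z|+\tfrac12(V-g)^2+\tfrac12s^2Z^2,$$
and so $\mathbb E(V-g)^2\le3.2\,gs+s^2$.

We have $\mathbb EV\ge g/2$, because $V\ge g$ when $Z\ge0$. Using $\phi(u)\ge\bar u/2$, $s\le1$ and the convexity of the Gaussian tail on $[0,1]$, we also have
$$\mathbb EV\ge\mathbb E\phi(sZ)\ge\frac s2\int_0^1\mathbb P\{Z>u\}\,du\ge\frac s2\,\mathbb P\{Z>\tfrac12\}\ge0.15\,s .$$
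Thus $\mathbb E(V-g)^2\le(6.4+6.7)s\,\mathbb EV$, which gives (13).

For $w<0$ we have $g=0$. The ratio $\mathbb EV^2/\mathbb EV$ is the mean of $\phi(U)$ when $U$ has density proportional to $\phi(u)\exp(wu/s^2-u^2/(2s^2))$. Its derivative in $w$ is $\mathrm{Cov}(\phi(U),U)/s^2$, which is nonnegative because $\phi$ is nondecreasing. So the ratio is at most its value at $w=0$, and (13) follows from the first case. ∎

**Lemma 3.** *Fix $\mathcal C$ and $t$, and omit them from the notation. The equation $I(x,h)=\Lambda(h)$ has a unique positive solution $\rho(x)$, and $I(x,h)\ge\Lambda(h)$ if and only if $h\ge\rho(x)$. Moreover,*
$$\rho(x)\ge h_0\sqrt{2\Lambda(\rho(x))}>h_0,\qquad\rho(z)\le\rho(x)+2\|x-z\|.$$

*Proof.* The first two terms of (3) are positive and nonincreasing in $h$. The third exceeds $2$, and its derivative with respect to $\log h$ is at most $2$. Hence $\Lambda(h)/h$ is nonincreasing, and $\Lambda(h)/h^2$ decreases strictly and continuously from $\infty$ to $0$.

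The function $I(x,h)/h^2$ is continuous, nondecreasing, eventually positive and at most $1/(2h_0^2)$. This proves all the claims but the last.

For the last, write $\rho=\rho(x)$ and $d=\|x-z\|$. Then
$$I(z,\rho+2d)\ge I(x,\rho+d)\ge(1+d/\rho)^2\Lambda(\rho)\ge(1+2d/\rho)\Lambda(\rho)\ge\Lambda(\rho+2d).\qquad∎$$

The final lemma is the classical testing argument behind [8].

**Lemma 4.** *Let the inputs be deterministic and the noises independent $\mathcal N(0,\sigma_k^2)$. Take finitely many points $x_i\in\mathcal D$ and radii $r_i>0$ with $\|x_i-x_j\|\ge r_i+r_j$ for $i\ne j$. For every estimator there is an $L$-Lipschitz $m$ such that*
$$\mathbb P\{|\hat m(x_i)-m(x_i)|<Lr_i\text{ for all }i\}\le\prod_i\Phi\Big(\sqrt{2I_{\mathcal M,t}(x_i,r_i)}\Big).$$

*Proof.* Let $m=\sum_i\omega_iL(r_i-\|\cdot-x_i\|)_+$, with independent uniform signs $\omega_i$. The separation condition makes $m$ an $L$-Lipschitz function. On the stated event, the sign of $\hat m(x_i)$ equals $\omega_i$ for every $i$.

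The signs affect disjoint sets of measurements, so they are independent given the data. The likelihood-ratio test for $\omega_i$ succeeds with probability $\Phi(\sqrt{2I_{\mathcal M,t}(x_i,r_i)})$. The product therefore bounds the average probability of recovering all the signs, and hence the probability for at least one choice of them. ∎
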